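\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\def\bR{\mathbb{R}}\def\bZ{\mathbb{Z}}\def\bN{\mathbb{N}}\def\bE{\mathbb{E}}
\def\cB{\mathcal{B}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}\def\cP{\mathcal{P}}\def\cT{\mathcal{T}}
\def\NN{\mathcal{NN}}\def\Fd{\mathcal{F}_{\rm deep}}
\def\Bs{{\boldsymbol{s}}}\def\Bq{{\boldsymbol{q}}}\def\Bt{{\boldsymbol{t}}}\def\Bx{{\boldsymbol{x}}}
\def\Be{{\boldsymbol{e}}}\def\Bv{{\boldsymbol{v}}}\def\Bl{{\boldsymbol{\ell}}}
\def\ts{\tilde{s}}\def\tq{\tilde{q}}\def\one{\mathbf{1}}

\begin{document}
\title{Sharp rates for deep ReLU networks on anisotropic Besov classes with direction-dependent integrability}
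\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Fan proved that ReLU networks of width $W$ and depth $L$ approximate the anisotropic Besov ball $\cB^\Bs_q([0,1]^d)$ in $L^p$ at the rate $(WL)^{-2\ts}$, provided that the mean smoothness satisfies $\ts>1/q-1/p$. We sharpen this rate and weaken both hypotheses. Each coordinate direction may have its own integrability index $q_j$, and we obtain the rate $(W^2L^2\log W)^{-\ts}$ whenever $\ts>1/\tq-1/p$, where $\tq$ is a weighted harmonic mean of the $q_j$. If this condition fails but the class is still compact in $L^p$, as it is for bounded functions and $p<\infty$, two further regimes appear, and we find the rate in both. In all three regimes our lower bounds match up to constants when the depth is at most polynomial in the width or the width is bounded, and up to a logarithmic factor otherwise. We also close the polynomial gap between the known upper and lower bounds for compositions of anisotropic Besov functions, in approximation and in regression.
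\end{abstract}

\section{Introduction}

A basic question in the theory of deep learning is how the accuracy of a network depends on its architecture. For a class $\cF$ of functions on $\Omega=[0,1]^d$, and the class $\NN(W,L)$ of ReLU networks with width $W$ and depth $L$, the quantity of interest is
\[
\cE_p(\cF;W,L):=\sup_{f\in\cF}\ \inf_{g\in\NN(W,L)}\|f-g\|_{L^p(\Omega)}.
\]

For isotropic smoothness $s$, the work of Yarotsky \cite{Yar} and Lu et al.\ \cite{Lu} led to the rate $(WL)^{-2s/d}$, which Siegel \cite{Sie} and Yang \cite{Yang} established for Besov classes under the Sobolev embedding condition. For H\"older classes the better rate $(W^2L^2\log W)^{-s/d}$ is known. It is due to Shen, Yang and Zhang \cite{SYZ} for $s\le1$, and to Nagler \cite{Nag} for all $s$, with bounded weights. Anisotropic Besov classes were studied by Suzuki and Nitanda \cite{SN} for sparse networks. The closest work to ours is that of Yang and Fan \cite[Theorem 3.1]{YF}, who proved the rate $(WL)^{-2\ts}$ under the condition $\ts>1/q-1/p$.

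These anisotropic results let the order of smoothness vary with the direction, but they measure it in the same space $L^q$ in every direction. A function that is spatially inhomogeneous in one variable is thus treated as if it were so in all of them. The classical anisotropic classes of Nikol'skii \cite{Nik} have a separate index $q_j$ for each direction. They are standard in nonparametric statistics, where they are known to produce several regimes \cite{KLP,GL,Lep}. We determine how well deep networks approximate them.
\begin{enumerate}
\item[(1)] Theorem \ref{upper} gives the rate $(W^2L^2\log W)^{-\ts}$ when $\ts>1/\tq-1/p$. For equal indices this improves the theorem of Yang and Fan by the factor $(\log W)^{-\ts}$. For unequal indices it also replaces the smallest index by a mean in their hypothesis.
\item[(2)] The same theorem gives the rate on and beyond the critical line $\ts=1/\tq-1/p$, for all parameters at which the class is compact in $L^p$. Theorem \ref{lower} gives the corresponding lower bounds, with the same powers of the logarithm.
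\item[(3)] For the deep composition model, the upper and lower bounds in \cite{SN,YF} have different exponents $s^*\le s^{**}$, and \cite{YF} leaves the minimax rate open. Theorems \ref{comp} and \ref{learn} show that $s^*$ is the true exponent under the assumption on the dimensions made in \cite[Theorem 3.6]{YF}.
\end{enumerate}

The construction in \cite{YF} refines one family of anisotropic grids. We instead follow a path of grids whose aspect ratio depends on the size of the error still to be corrected. Such families of scales are familiar from bandwidth selection \cite{KLP,GL,Lep}. Our grids need not be nested, because their cells may grow in some directions. The errors of the individual steps then cannot be added in $L^p$, and we estimate the distribution function of their sum instead.

Section \ref{sec:spaces} defines the function classes. Sections \ref{sec:app} and \ref{sec:learn} state the approximation and learning results, which are proved in Sections \ref{sec:proofs} and \ref{sec:learnproofs}.

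We write $[i:j]=\{i,\dots,j\}$, $\log=\log_2$ and $\|\cdot\|_q=\|\cdot\|_{L^q(\Omega)}$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. They act on vectors coordinatewise, as does $\lfloor\cdot\rfloor$. We use $|\cdot|$ for the $\ell^1$ norm of a vector and for the measure of a set. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters of the statement at hand.

\section{Anisotropic Besov spaces with several integrability indices}\label{sec:spaces}

Let $\Bs\in(0,\infty)^d$ and $k_j=\lfloor s_j\rfloor+1$. Let $\Delta_h^jf$ be the forward difference of order $k_j$ with step $h\Be_j$. Put $\omega_j(f,t)_q=\sup_{0<h\le t}\|\Delta^j_hf\|_{L^q}$, where the norm is taken over the points at which the difference is defined. For $\Bq=(q_0,q_1,\dots,q_d)$ with $1\le q_j\le q_0\le\infty$, define
\[
\|f\|_{\cB^\Bs_\Bq}:=\|f\|_{q_0}+\sum_{j=1}^d\sup_{t>0}t^{-s_j}\omega_j(f,t)_{q_j},
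\qquad \cF^\Bs_\Bq:=\{f:\|f\|_{\cB^\Bs_\Bq}\le1\}.
\]
The rates are expressed through the three numbers
\begin{equation}\label{means}
\frac1\ts=\sum_{j=1}^d\frac1{s_j},\qquad \frac1\tq=\sum_{j=1}^d\frac{\ts}{s_j}\,\frac1{q_j},\qquad \nu=\frac1\tq-\ts .
\end{equation}
Our standing assumption on $p\in[1,\infty]$ is
\begin{equation}\label{compact}
\nu<1/p\qquad\text{or}\qquad p<q_0 .
\end{equation}

\begin{remark}\label{rem}
(1) For $\Bq=(q,\dots,q)$ we recover the space $\cB^\Bs_q=\cB^\Bs_{q,\infty}$ of \cite{YF}, which contains $\cB^\Bs_{q,r}$ for all $r$. Then \eqref{compact} is the condition $\ts>1/q-1/p$.

(2) The choice $q_0=\max_{j\ge1}q_j$ gives the usual Nikol'skii class. The choice $q_0=\infty$ adds a uniform bound, and then \eqref{compact} holds for every finite $p$.

(3) Condition \eqref{compact} is necessary for $\cF^\Bs_\Bq$ to be precompact in $L^p$; see the end of the proof of Theorem \ref{lower}.

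(4) If $\nu<0$, the members of $\cF^\Bs_\Bq$ are continuous. By Lemma \ref{holder}, their H\"older regularity is governed by
\begin{equation}\label{beta}
\beta:=\min_{1\le j\le d}\frac{s_j|\nu|}{|\nu|+1/q_j}.
\end{equation}
\end{remark}

\section{Approximation by deep neural networks}\label{sec:app}

Let $\sigma(t)=t\vee0$. The class $\NN(W,L)$ consists of the maps $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0$, where the $A_i$ are affine, $\sigma$ acts coordinatewise, and each of the $L$ hidden layers has at most $W$ neurons. The weights are unrestricted. For $W\ge2$ and $L\ge1$ we put
\[
N:=W^2L^2\log W,\qquad V:=W^2L^2\big(\log(WL)\wedge W\big).
\]
Thus $4\le N\le V$ and $\log N\asymp\log V\asymp\log(WL)$. For fixed $A$, we have $N\asymp V$ if $L\le W^A$ or $W\le A$.

\subsection{Anisotropic Besov classes}

Let $\Theta=\{j\in[1:d]:q_j=p\}$ and $\theta=\sum_{j\in\Theta}\ts/s_j$. Under \eqref{compact}, define
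\begin{equation}\label{rate}
\varphi(x):=\begin{cases}
x^{-\ts}, & \nu<1/p,\\[2pt]
x^{-\ts}(\log x)^{2\ts+(1-\theta)/p}, & \nu=1/p>1/q_0,\\[2pt]
(x/\log x)^{-\alpha},\quad \alpha=\ts\,\dfrac{1/p-1/q_0}{\nu-1/q_0}, & \nu>1/p>1/q_0.
\end{cases}
\end{equation}

\begin{theorem}\label{upper}
Assume \eqref{compact}. There is a constant $C$, depending only on $\Bs,\Bq,p$ and $d$, such that for all $W,L\ge C$,
\[
\cE_p(\cF^\Bs_\Bq;W,L)\le C\varphi(W^2L^2\log W).
\]
\end{theorem}

Table \ref{table} compares this with earlier bounds. To see the effect of separate indices, take $s_j=s$ for all $j$, $q_1=1$, and all other indices infinite. Then $\nu=(1-s)/d$, so the uniform rate $N^{-s/d}$ holds as soon as $s>1$. The theorem of \cite{YF} applies to this class through $q=1$ and requires $s>d$. The last two regimes of \eqref{rate} are of interest for equal indices too. For example, uniformly bounded functions in a ball of $\cB^\Bs_q$ with $\ts<1/q-1/p$ and $p<\infty$ have the exponent $\alpha=\ts/(p/q-p\ts)$.

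\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}\toprule
 & class & condition & error\\\midrule
\cite{SYZ} ($s\le1$), \cite{Nag} & isotropic H\"older & & $(W^2L^2\log W)^{-s/d}$\\
\cite{Yang} & isotropic Besov & $s/d>1/q-1/p$ & $(WL)^{-2s/d}$\\
\cite{YF} & anisotropic, one index & $\ts>1/q-1/p$ & $(WL)^{-2\ts}$\\
Theorem \ref{upper} & anisotropic, indices $q_j$ & $\ts>1/\tq-1/p$ & $(W^2L^2\log W)^{-\ts}$\\
Theorem \ref{upper} & anisotropic, indices $q_j$ & $p<q_0$ & $\varphi(W^2L^2\log W)$\\\bottomrule
\end{tabular}
\caption{Upper bounds in $L^p(\Omega)$ for networks of width $W$ and depth $L$.}\label{table}
\end{table}

\begin{theorem}\label{lower}
Let $W\ge2$ and $L\ge1$. Under \eqref{compact},
\[
\cE_p(\cF^\Bs_\Bq;W,L)\ge c\,\varphi(V).
\]
If $p\ge q_0$ and $\nu>1/p$, then $\cE_p(\cF^\Bs_\Bq;W,L)\ge c$.
\end{theorem}

Hence, for $W,L\ge C$, the error has exact order $\varphi(N)$ whenever $L\le W^A$ or $W\le A$. In the third regime this order is $(WL)^{-2\alpha}$ for $L\le W^A$ and $(L^2/\log L)^{-\alpha}$ for $W\le A$. The logarithmic gain of the first regime is therefore absent there.

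Two questions are not settled here. When $\log L\gg\log W\gg1$, our bounds differ by a power of $V/N$; this gap is open even for H\"older classes \cite{Nag}. We also do not treat the noncompact endpoint $\nu=1/p\le1/q_0$.

\subsection{Deep composition model}

Let $d_1=d$ and $d_{R+1}=1$. For $r\in[1:R]$, fix parameters $\Bs_r,\Bq_r$ in dimension $d_r$, and let $\ts_r,\nu_r,\beta_r$ be given by \eqref{means} and \eqref{beta}. We assume $\nu_r<0$. The class $\Fd$ consists of all $f_R\circ\dots\circ f_1$ such that $f_r:[0,1]^{d_r}\to[0,1]^{d_{r+1}}$ has its components in $\cF^{\Bs_r}_{\Bq_r}$. Put
\begin{equation}\label{sstar}
s^*:=\min_{1\le r\le R}\ \ts_r\prod_{k=r+1}^R(\beta_k\wedge1).
\end{equation}

\begin{theorem}\label{comp}
\textup{(1)} If $\beta_r\ne1$ for all $r\ge2$, then $\cE_\infty(\Fd;W,L)\le CN^{-s^*}$ for $W,L\ge C$. Without this assumption, the bound holds with any exponent smaller than $s^*$.

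\textup{(2)} Suppose that the minimum in \eqref{sstar} is attained at an index $r$ with $d_r\le d_k$ for all $k<r$. Then $\cE_p(\Fd;W,L)\ge cV^{-s^*}$ for all $p\in[1,\infty]$, $W\ge2$ and $L\ge1$.
\end{theorem}

The hypothesis of (2) holds if $d_1\ge\dots\ge d_R$, as assumed in \cite[Theorem 3.6]{YF}. That theorem has one index $q_k$ per layer, and its exponent $s^{**}$ has $\min_js_{k,j}-1/q_k$ in place of $\beta_k$. The difference can be large. For two bivariate layers with smoothness $(1,1)$ and $(3/2,3/2)$ and indices $\infty$ and $2$, one finds $s^{**}=1/2$ and $s^*=1/4$.

\section{Nonparametric regression}\label{sec:learn}

Let $(X_i,Y_i)_{i=1}^n$, $n\ge2$, be independent copies of $(X,Y)$, where $X$ has law $\mu$ on $\Omega$ and $\bE e^{cY^2}\le C$. We estimate $f(\Bx)=\bE[Y\mid X=\Bx]$. Let $\widehat h_n$ be a least squares estimator over $\NN(W_n,L_n)$, assumed to exist. Let $\cT_b$ denote truncation to $[-b,b]$, and put $\widehat f_n=\cT_{\log n}\widehat h_n$.

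\begin{theorem}\label{learn}
Consider either of the following settings:
\begin{enumerate}
\item[\textup{(a)}] $\cF=\cF^\Bs_\Bq$ with $q_0=\infty$, and $\alpha=\ts/(1\vee2\nu)$;
\item[\textup{(b)}] $\cF=\Fd$ with $d_1\ge\dots\ge d_R$ and $\beta_r\neq1$ for $r\ge2$, and $\alpha=s^*$.
\end{enumerate}
Suppose that $\mu$ has a bounded density, $W_n,L_n\ge C$ and $W_nL_n\asymp n^{1/(4\alpha+2)}$. Then, for all $f\in\cF$,
\[
\bE\|\widehat f_n-f\|_{L^2(\mu)}^2\le Cn^{-\frac{2\alpha}{2\alpha+1}}(\log n)^C .
\]
If $\mu$ is uniform and the noise is standard Gaussian and independent of $X$, then every estimator has worst-case risk at least $cn^{-2\alpha/(2\alpha+1)}$ on $\cF$.
\end{theorem}

Boundedness of $f$ is also assumed in \cite[Theorem 4.1]{YF}, but part (a) needs no embedding condition. Its two exponents agree with those found by Lepski \cite{Lep} in the white noise model. Part (b) answers the question raised after \cite[Theorem 4.4]{YF} for nonincreasing dimensions.

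\section{Proofs of approximation results}\label{sec:proofs}

Fix $W\ge2$ and $L\ge1$. A network has \emph{size $O(W,L)$} if it belongs to $\NN(CW,CL)$. Since $\varphi(Cx)\asymp\varphi(x)$, it suffices to prove the upper bounds with networks of this size. In the next two subsections $A\ge1$ is an arbitrary constant, on which $C$ may depend.

\subsection{Preliminary constructions of neural networks}

We freely compose networks, carry a number through a layer with two neurons, and add networks either in parallel or one after another \cite[Proposition 5.1]{YF}. For $|v|\le B$ and $\delta>0$, the \emph{gate}
\[
\sigma\big(Bt/\delta+\sigma(v)\big)-\sigma\big(Bt/\delta+\sigma(-v)\big)
\]
equals $v$ if $t\ge0$ and $0$ if $t\le-\delta$. With $\delta=1$ it computes $v\one\{t\ge0\}$ for integer $t$. For such $t$ we also have $\one\{t\ge0\}=\sigma(t+1)-\sigma(t)$.

Put $J=\lceil\sqrt W\rceil$ and $D=\lceil\log N/\log J\rceil$. Since $\log W\le\log N\le5L\log W$, we have
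\begin{equation}\label{D}
D\le3\log N/\log W\le15L .
\end{equation}
We use two known constructions.
\begin{enumerate}
\item[(P)] A monomial of degree at most $k$ is approximated on the unit cube within $9k(J+1)^{-7kL'}$ by a network of width $9(J+1)+k-1$ and depth $7k^2L'$ \cite[Proposition 4.1]{Lu}. By scaling, a fixed polynomial is approximated within $N^{-A}$, for arguments bounded by $N^A$, with size $O(J,D)$.
\item[(I)] For $0<\delta<2^{-\ell}$, a network of width $2\cdot2^{\lceil\ell/L'\rceil}$ and depth $L'$ computes $\lfloor2^\ell x\rfloor$ at all $x\in[0,1]$ farther than $\delta$ from $2^{-\ell}\bZ$ \cite[Proposition 5.3]{YF}. For $\ell\le A\log N$, size $O(W,L)$ therefore suffices.
\end{enumerate}

The first lemma stores blocks of data in the digits of weights and scans one block. This scheme comes from work on bit extraction and memorization \cite{BHLM,VYS,NL,YY}. Our version retrieves a long list of records for a single key. A \emph{record} is an integer vector of a fixed length at most $A$, with entries bounded by $N^A$.

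\begin{lemma}\label{records}
Consider disjoint intervals of integers in $[-N^A,N^A]$, each carrying a list of at most $AN^{1/8}$ records, with at most $AN/\log N$ records in total. Let $\psi\in\NN(AJ,AD)$. Then a network of size $O(W,L)$ maps $(\Bx,t)\in\Omega\times\bZ$ to $\sum_\rho\psi(\Bx,\rho)$. The sum runs over the list of the interval containing $t$, and is zero if there is no such interval.
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that any $h:\bZ\to\bR^J$ with at most $CW^2L/J$ jumps is computed with size $O(W,L)$. By adding $CL$ networks one after another, it suffices to compute
\[
\sum_{a=1}^W\sum_{b=1}^{\lceil W/J\rceil}c_{ab}\one\{t\ge t_{ab}\},\qquad c_{ab}\in\bR^J,
\]
with size $O(W,1)$, where the integers $t_{ab}$ increase in lexicographic order. Let $a(t)$ be the last $a$ with $t_{a1}\le t$, or $1$ if there is none. One layer computes the $W$ indicators $\one\{t\ge t_{a1}\}$, and every function of $a(t)$ is affine in them. This applies to $t_{a(t)b}$, to $c_{a(t)b}$, and to $\sum_{a<a(t)}\sum_bc_{ab}$. The terms with $a=a(t)$ then need $J\lceil W/J\rceil\le2W$ gates. This proves the claim.

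\emph{Step 2.} Append to each record the endpoints of its interval. Let $H=\lceil L/D\rceil$. As $N\le W^3L^2$, we have $JH\ge N^{1/6}/D\gtrsim N^{1/8}$. Go through the intervals from left to right, closing a block as soon as it holds at least $JH$ records. Every block has at most $CJH$ records. By \eqref{D}, the number of blocks is at most
\[
1+\frac{AND}{JL\log N}\le\frac{CW^2L}{J}.
\]
Arrange each block in $J$ rows of a common length at most $CH$, padding with records whose interval is empty. After a common shift that makes the entries nonnegative, a record is a string of $CD$ digits in base $J$. A row is then one integer with at most $CHD\le CL$ digits. By Step 1, a network of size $O(W,L)$ maps $t$ to the $J$ integers of its block. If $t$ lies in no interval, a neighbouring block is returned.

\emph{Step 3.} The leading digit of an integer $0\le y<J^{e+1}$ is $\sum_{b=1}^{J-1}\one\{y\ge bJ^e\}$. One layer of width $CJ$ computes and removes it, so $CD$ layers read the next record $\rho$ of a row. We evaluate $\psi(\Bx,\rho)$, use two gates to test whether $t$ lies in the interval of $\rho$, and add the result to a running sum. A whole row takes width $CJ$ and depth $CHD\le CL$. The $J$ rows in parallel take width $CJ^2\le CW$.
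\end{proof}

Taking lists of one number and $\psi(\Bx,\rho)=\rho$, we can compute any integer step function that is supported on $O(N/\log N)$ intervals of constancy and has endpoints and values bounded by $N^{O(1)}$. We call this a \emph{lookup}.

The next lemma gains a factor $\log W$ over the sparse encodings of \cite{Sie,Yang}. It tabulates all short patterns, a device that goes back to \cite{ADKF}.

\begin{lemma}\label{sparse}
Let $m\ge1$, $1\le\kappa\le A\log N$ and $m\kappa\le AN$. Suppose that $u\in\bZ^M$ has at most $m$ nonzero entries and that $M\vee|u|\le m2^\kappa$. Then a network of size $O(W,L)$ maps each $t\in[1:M]$ to $u_t$.
\end{lemma}

\begin{proof}
We may assume $u\ne0$. Let $t_1<\dots<t_r$ be its support and $t_0=0$. Give the $i$-th entry the cost $b_i=1+\log(t_i-t_{i-1})+\log|u_{t_i}|$. By concavity,
\[
\sum_ib_i\le r+2r\log(m2^\kappa/r)\le m(2\kappa+3)\le 5AN .
\]
Put $\Lambda=\frac18\log N$, and group the entries by the value of $\lfloor(b_1+\dots+b_i)/\Lambda\rfloor$. There are $O(N/\log N)$ groups. The \emph{pattern} of a group is the list of gaps and values of its entries after the first. A pattern has total cost less than $\Lambda$.

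The sum of $2^{-4\,\mathrm{cost}}$ over all pairs of a gap and a nonzero value is $\frac18(\sum_{k\ge1}k^{-4})^2<\frac12$. The same sum over all finite lists of pairs is thus at most $2$. Hence there are at most $2^{4\Lambda+1}=2\sqrt N$ patterns. Number those that occur by $\pi=1,2,\dots$.

For $t\ge t_1$, consider the last group that starts at or before $t$. Let $\tau(t)$, $v(t)$ and $\pi(t)$ be its first position, its first value and its pattern number. For $t<t_1$ set all three to zero. These three functions are lookups. For $1\le y\le M$, let $F((M+1)\pi+y)$ be the value that pattern $\pi$ places at offset $y$ from the start of its group, and let $F=0$ elsewhere. Since $F$ has at most $2\Lambda\sqrt N$ nonzero values, it is also a lookup. Finally,
\[
u_t=v(t)\one\{\tau(t)\ge t\}+F\big((M+1)\pi(t)+t-\tau(t)\big).\qedhere
\]
\end{proof}

\subsection{Approximation of piecewise polynomials}

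For $\Bl\in\bN_0^d$, the grid $\Bl$ divides $\Omega$ into $2^{|\Bl|}$ cells with sides $2^{-\ell_j}$. Let $\cP_\Bl$ be the space of functions that are polynomials of degree less than $k_j$ in each $x_j$ on every cell. Rescaling each cell to $\Omega$ and expanding in monomials gives the coefficient vector $c(F)$ of $F\in\cP_\Bl$. By equivalence of norms in finite dimension,
\begin{equation}\label{coef}
\|F\|_q\asymp2^{-|\Bl|/q}\|c(F)\|_{\ell^q}.
\end{equation}

We call a function $S$ \emph{realizable} if there is a finite set $Z\subset[0,1]$ with the following property. For every $\delta>0$, some $g\in\NN(CW,CL)$ satisfies $|g-S|\le N^{-A}$ at all points of $\Omega$ whose coordinates are all farther than $\delta$ from $Z$. Here $C$ does not depend on $\delta$. In both propositions below, $Z$ consists of the coordinates of the vertices of the grids involved.

\begin{proposition}\label{dense}
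Let $S=\sum_e\epsilon_eU_e$ have at most $A\log N$ terms, where $0<\epsilon_e\le N^A$ and $U_e\in\cP_{\Bl_e}$ has integer coefficients, at most $m_e$ of them nonzero. Suppose that
\[
m_e\ge1,\quad 1\le\kappa_e\le A\log N,\quad 2^{|\Bl_e|}\vee|c(U_e)|\le m_e2^{\kappa_e},\quad \sum_e\sqrt{m_e\kappa_e}\le A\sqrt N .
\]
Then $S$ is realizable.
\end{proposition}

\begin{proof}
Consider first a single term. By (I) we compute the number of the cell containing $\Bx$ and the local coordinates of $\Bx$. Lemma \ref{sparse}, applied once for each monomial, gives the coefficients. Then (P) evaluates the polynomial to within any prescribed negative power of $N$.

For the sum, let $w_e=\sqrt{m_e\kappa_e/N}$ and put
\[
(W_e,L_e)=\begin{cases}(\lceil w_eW+\sqrt W\rceil,\ L),&W\ge L,\\ (W,\ \lceil w_eL+\sqrt L\rceil),&W<L.\end{cases}
\]
Then $N_e=W_e^2L_e^2\log W_e$ satisfies $N_e\ge m_e\kappa_e/2$ and $N_e\ge N^{1/3}$. So the $e$-th term can be computed to the required accuracy with size $O(W_e,L_e)$. If $W\ge L$, there are $O(\log W)$ terms and $\sum_eW_e\lesssim W$, and we add them in parallel. If $W<L$, there are $O(\log L)$ terms and $\sum_eL_e\lesssim L$, and we add them one after another.
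\end{proof}

Giving every grid its own subnetwork is wasteful when many grids are equally important, as happens on the critical line. The next proposition lets them share one network.

\begin{proposition}\label{path}
Let $S=\sum_{i=0}^IF_i$ with $F_i\in\cP_{\Bl_i}$, where $I\vee|\Bl_i|\le A\log N$ and $|\Bl_i-\Bl_{i-1}|\le A$. Suppose that all coefficients are bounded by $N^A$ and that at most $AN/\log N$ of them are nonzero in total. Then $S$ is realizable.
\end{proposition}

\begin{proof}
Split $[0:I]$ into $O(1)$ runs of at most $1+(\log N)/(16A)$ consecutive indices. It suffices to treat one run. Let $\Bl$ be the coordinatewise minimum of its grids, so that $|\Bl_i-\Bl|\le\frac1{16}\log N$. A cell of $\Bl$ contains at most $CN^{1/16}\log N\le CN^{1/8}$ cells of the grids in the run.

Create a record for each pair $(i,Q)$ such that $Q$ is a cell of $\Bl_i$ on which $F_i\not\equiv0$. It holds the endpoints of the sides of $Q$ and the coefficients of $F_i|_Q$ in the monomials of $\Bx$. These numbers are multiplied by $2^B$, with a sufficiently large integer $B\asymp\log N$, and the coefficients are then rounded. Attach the record to the number of the cell of $\Bl$ that contains $Q$.

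By (P) and $2d$ gates, a network $\psi$ of size $O(J,D)$ approximates $F_i(\Bx)\one_Q(\Bx)$ from $\Bx$ and the record, to within any prescribed negative power of $N$, away from the faces of $Q$. Compute by (I) the number $t$ of the cell of $\Bl$ containing $\Bx$, and apply Lemma \ref{records}.
\end{proof}

\subsection{Approximation of anisotropic Besov functions}

\subsubsection{Approximation by piecewise polynomials}

Fix $f\in\cF^\Bs_\Bq$. For $t\ge0$, let $\Pi^j_t$ be the orthogonal projection, in the variable $x_j$, onto piecewise polynomials of degree less than $k_j$ on the dyadic intervals of length $2^{-\lfloor t\rfloor}$. These operators commute and are uniformly bounded on every $L^q$, $1\le q\le\infty$. Moreover,
\begin{equation}\label{jackson}
\|f-\Pi^j_tf\|_{q_j}\lesssim\omega_j(f,2^{-\lfloor t\rfloor})_{q_j}\lesssim2^{-s_jt}.
\end{equation}
Indeed, Whitney's theorem with the averaged modulus \cite[Chapter 6, Theorem 4.2 and Lemma 5.1]{DL} states that, on an interval of length $h$ and for $q<\infty$, the $L^q$ distance from $g$ to the polynomials of degree less than $k$ is at most $C_k(h^{-1}\int_0^{h/k}\|\Delta_u g\|_{L^q}^q\,du)^{1/q}$. Here $\Delta_u$ is the difference of order $k$ within the interval. Sum the $q$-th powers over the intervals and integrate over the other variables. The case $q_j=\infty$ follows by letting $q\to\infty$.

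For $\Bt\in[0,\infty)^d$ put $\Pi_\Bt=\prod_j\Pi^j_{t_j}$. Changing one factor at a time and using \eqref{jackson} gives
\begin{align}
f-\Pi_\Bt f&=\sum_{j=1}^dE_j, & \|E_j\|_{q_j}&\lesssim2^{-s_jt_j},\label{rem1}\\
\Pi_\Bt f-\Pi_{\Bt'}f&=\sum_{j=1}^dF_j, & \|F_j\|_{q_j}&\lesssim2^{-s_j(t_j\wedge t_j')},\label{rem2}
\end{align}
where $F_j\in\cP_{\lfloor\Bt\vee\Bt'\rfloor}$, and $F_j=0$ if $t_j=t_j'$.

We now define the path of grids. For a fixed $\lambda\in\bR$, a parameter $z\ge0$ and $i\in\bN_0$, let
\begin{equation}\label{pathdef}
a_i=2^{\lambda i-z},\qquad t_j(i)=\frac{z+i(1/q_j-\lambda)}{s_j},\qquad m_i=2^{|\Bt(i)|-i}.
\end{equation}
We only use indices $i$ with $\Bt(i)\ge0$. By \eqref{means},
\begin{equation}\label{pathid}
2^{-s_jt_j(i)}=a_i2^{-i/q_j},\qquad m_i=2^{(z+(\nu-\lambda)i)/\ts}.
\end{equation}
The first identity says that, in every direction, the error at step $i$ has the norm of a function of height $a_i$ on a set of measure $2^{-i}$. Write $f_i=\Pi_{\Bt(i)}f$, $\Bl_0=\lfloor\Bt(0)\rfloor$, and $\Bl_i=\lfloor\Bt(i-1)\vee\Bt(i)\rfloor$ for $i\ge1$.

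\begin{lemma}\label{step}
For $i\ge1$ there is $U_i\in\cP_{\Bl_i}$ with integer coefficients such that
\[
|c(U_i)|\lesssim m_i,\qquad|\{U_i\ne0\}|\lesssim2^{-i},\qquad\|f_i-f_{i-1}-a_iU_i\|_r\lesssim a_i2^{-i/r}\quad(q_0\le r\le\infty).
\]
This remains true, with $m_i=2^{|\Bt(i)|-i}$, if some coordinates $t_j(i)$ are replaced by nonnegative numbers independent of $i$.
\end{lemma}

\begin{proof}
Decompose $f_i-f_{i-1}$ by \eqref{rem2}. Constant coordinates contribute nothing. For the others, $2^{|\Bl_i|}\asymp m_i2^i$ and \eqref{coef} give $\|c(F_j)/a_i\|_{\ell^{q_j}}\lesssim m_i^{1/q_j}$.

If $q_j<\infty$, round $c(F_j)/a_i$ towards zero to an integer vector $u_j$. Then $|u_j|\le\|u_j\|_{\ell^{q_j}}^{q_j}\lesssim m_i$. Each entry of the remainder is bounded in absolute value both by $1$ and by the original entry, so the remainder has $\ell^r$ norm $O(m_i^{1/r})$. If $q_j=\infty$, then $r=\infty$, and $u_j=0$ satisfies the same bounds.

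Let $c(U_i)=\sum_ju_j$. The error bound follows from \eqref{coef}. The function $U_i$ is supported on at most $Cm_i$ cells, each of volume comparable to $(m_i2^i)^{-1}$.
\end{proof}

As a first consequence we obtain a version on the cube of an embedding theorem of Nikol'skii \cite{Nik}.

\begin{lemma}\label{holder}
Let $\nu<0$. The functions in $\cF^\Bs_\Bq$ are uniformly H\"older continuous with exponent $\beta\wedge1$ if $\beta\ne1$, and with any exponent less than $1$ if $\beta=1$.
\end{lemma}

\begin{proof}
Take $z=0$ and $\lambda=\nu$. Then $m_i=1$, $|\Bt(i)|=i$, and all $t_j(i)$ tend to infinity, so $f_i\to f$ in $L^1$. Lemma \ref{step} gives $\|f_i-f_{i-1}\|_\infty\lesssim2^{\nu i}$. Together with \eqref{coef} and homogeneity, this shows that
\[
\|f\|_\infty\le\|f-f_i\|_\infty+\|f_i\|_\infty\lesssim2^{\nu i}\|f\|_{\cB^\Bs_\Bq}+2^{i/q_j}\|f\|_{q_j}\qquad(i\ge0).
\]
For $h\le1/(2k_j)$, apply this to $\Delta^j_hf$, after rescaling its domain to $\Omega$. This function has $\cB^\Bs_\Bq$ norm $O(1)$ and $L^{q_j}$ norm $O(h^{s_j})$. Optimizing over $i$ gives $\omega_j(f,h)_\infty\lesssim h^{s_j|\nu|/(|\nu|+1/q_j)}$. Marchaud's inequality \cite[Chapter 2, Theorem 8.1]{DL} turns this into the stated bound for first differences in each direction.
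\end{proof}

\subsubsection{Proof of Theorem \ref{upper}}

We approximate $f$ by a truncation of
\[
S=f_0+\sum_{i=1}^Ia_iU_i .
\]

\textbf{Step 1: the error of $S$.} Under \eqref{compact} there are two cases.

\emph{Case 1: $\nu<1/(p\vee q_0)$.} Replacing $p$ by $p\vee q_0$ does not change $\varphi$, so assume $p\ge q_0$. Let $\lambda=(\nu+1/p)/2$. Since $\lambda<1/q_j$ for all $j$, every $t_j(i)$ increases to infinity, and $f_i\to f$ in $L^1$. Since $\lambda>\nu$, the $m_i$ decrease geometrically. The integer vectors $c(U_i)$ therefore vanish for $i>I$, for some $I\lesssim z+1$. By Lemma \ref{step},
\begin{equation}\label{err1}
\|f-S\|_p\lesssim\sum_{i\ge1}a_i2^{-i/p}\lesssim2^{-z}.
\end{equation}
In this case we put $b=\|S\|_\infty+1$, so that $\cT_bS=S$.

\emph{Case 2: $p<q_0$ and $\nu\ge1/q_0$.} Again let $\lambda=(\nu+1/p)/2$. Now $\lambda>1/q_0\ge0$. Put $I=\lfloor z/(\lambda-1/q_0)\rfloor$. Then $\Bt(i)\ge0$ for $i\le I$, and $a_I\asymp2^{I/q_0}$. For each $i\in[0:I]$,
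\[
f-S=(f-f_i)+\sum_{k=1}^i(f_k-f_{k-1}-a_kU_k)-\sum_{k=i+1}^Ia_kU_k .
\]
By \eqref{rem1}, \eqref{pathid} and Chebyshev's inequality, the first term is $O(a_i)$ outside a set of measure $d2^{-i}$. The second is $O(a_i)$ almost everywhere, by Lemma \ref{step} with $r=\infty$ and because $\lambda>0$. The third vanishes outside a set of measure $O(2^{-i})$. Thus
\begin{equation}\label{dist}
|\{|f-S|>Ca_i\}|\lesssim2^{-i}\qquad(0\le i\le I).
\end{equation}
Let $b=C_02^{I/q_0}\asymp a_I$, where $C_0$ is a constant with $\|f\|_{q_0}\le C_0$. If $q_0<\infty$, then $\|f-\cT_bf\|_p^p\le b^{p-q_0}C_0^{q_0}=b^p2^{-I}$. If $q_0=\infty$, then $f=\cT_bf$. Also $|\cT_bf-\cT_bS|\le|f-S|\wedge2b$. Summing over the level sets in \eqref{dist}, we obtain
\begin{equation}\label{err2}
\|f-\cT_bS\|_p^p\lesssim\sum_{i=0}^Ia_i^p2^{-i}.
\end{equation}

\textbf{Step 2: the choice of $z$.} We treat the three regimes of \eqref{rate} in turn. In each of them $z$, $I$ and $|\Bl_i|$ will be $O(\log N)$, so all coefficients are bounded by a power of $N$. The constant $A$ is taken large enough that also $N^{-A}\lesssim\varphi(N)$.

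\emph{The regime $\nu<1/p$.} Let $z=\lfloor\ts\log N\rfloor$. As $\nu<\lambda<1/p$, both \eqref{err1} and \eqref{err2} give the error $O(2^{-z})=O(N^{-\ts})$. We check the hypotheses of Proposition \ref{dense}. A nonzero $U_i$ has the parameters $m=Cm_i$ and $\kappa=i+C$, and $\sum_i\sqrt{m_i(i+C)}\lesssim\sqrt{m_0}\le\sqrt N$.

It remains to quantize $f_0=\Pi_{z\Bv}f$, where $\Bv=(1/s_j)_j$. We do this level by level, as in \cite{Sie,YF}. Write $f_0=\sum_{e=0}^zG_e$, with $G_0=\Pi_{\boldsymbol0}f$ and $G_e=\Pi_{e\Bv}f-\Pi_{(e-1)\Bv}f$. The grid of $G_e$ has $\asymp2^{e/\ts}$ cells, and $\|G_e\|_1\lesssim2^{-e}$. Round its coefficients towards zero to multiples of $2^{e-2z}$. By \eqref{coef}, the resulting integer vector has $\ell^1$ norm $O(2^{e/\ts}4^{z-e})$. Its parameters are therefore $m=C2^{e/\ts}$ and $\kappa=2(z-e)+1$, and again $\sum\sqrt{m\kappa}\lesssim\sqrt N$. The rounding changes $S$ by $O(2^{-z})$ uniformly, and the rounded function, which we again call $S$, is realizable.

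\emph{The regime $\nu>1/p$.} We are in Case 2, with $1/p<\lambda<\nu$. Both $m_i$ and $a_i2^{-i/p}$ increase geometrically, and
\[
m_I\asymp2^{I(\nu-1/q_0)/\ts},\qquad a_I2^{-I/p}\asymp2^{-I(1/p-1/q_0)}\asymp m_I^{-\alpha}.
\]
Choose $z$ so that $m_I\asymp N/\log N$. By \eqref{err2} the error is $O(\varphi(N))$. The terms of $S$, including $f_0$, have $O(\sum_{i=0}^Im_i)=O(N/\log N)$ nonzero coefficients. So $S$ is realizable by Proposition \ref{path}.

\emph{The regime $\nu=1/p$.} We are in Case 2 with $\lambda=1/p$. For $j\in\Theta$, the coordinate $t_j(i)=z/s_j$ is constant. Take $z\ge1$ and lower this coordinate to $t_j=(z-p^{-1}\log z)/s_j$. Lemma \ref{step} still applies, with
\[
m_i=m_0=2^{z/\ts}z^{-\theta/(p\ts)}.
\]
Let $f'=\prod_{j\in\Theta}\Pi^j_{t_j}f$. Then $\|f-f'\|_p\lesssim2^{-z}z^{1/p}$ by \eqref{jackson}, and $\|f'\|_{q_0}\lesssim1$. Moreover, $f'-f_i$ has a decomposition \eqref{rem1} in which only the directions $j\notin\Theta$ occur. The proof of \eqref{err2} therefore applies to $f'$, and
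\[
\|f-\cT_bS\|_p\lesssim2^{-z}z^{1/p}=m_0^{-\ts}z^{(1-\theta)/p}.
\]
Choose $z\asymp\log N$ so that $m_0\asymp N/(\log N)^2$. The error is $O(\varphi(N))$. There are $O((I+1)m_0)=O(N/\log N)$ nonzero coefficients, so Proposition \ref{path} applies.

\textbf{Step 3: the exceptional set.} Let $g_\delta$ be the networks that realize $S$. If $p<\infty$, the functions $\cT_bg_\delta$ are networks of size $O(W,L)$ and are bounded uniformly in $\delta$. The measure of the exceptional set tends to zero with $\delta$. Hence $\|\cT_bg_\delta-\cT_bS\|_p\le2N^{-A}$ for small $\delta$, which proves the theorem.

If $p=\infty$, we are in Case 1 and $f$ is continuous by Lemma \ref{holder}. So $|f-g_\delta|\le CN^{-\ts}$ at every nonexceptional point. We use median smoothing \cite{Lu,Nag}. Let $\eta\in(0,1)$ be less than half the smallest gap in $Z$, and let $\delta<\eta/(4d)$. For $\Bx\in\Omega$, consider the points
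\[
\Bx^{(e)}=(1-\eta)\Bx+\frac{e\eta}{2d}(1,\dots,1)\in\Omega,\qquad e\in[0:2d].
\]
In each coordinate, at most one of them is within $\delta$ of $Z$. So at least $d+1$ of them are nonexceptional. The median of the numbers $g_\delta(\Bx^{(e)})$ thus differs from $f(\Bx)$ by at most $CN^{-\ts}+\max_e|f(\Bx^{(e)})-f(\Bx)|$. The last term tends to zero uniformly as $\eta\to0$. The median of $2d+1$ numbers is computed by a fixed network, so the proof is complete.\qed

\subsection{Approximation of the deep composition model}

\begin{proof}[Proof of Theorem \ref{comp}(1)]
Apply Theorem \ref{upper} with $p=\infty$ to the components of $f_r$, and clip the outputs to $[0,1]$. This gives networks $g_r$ with uniform error $O(N^{-\ts_r})$. As in \cite{SH,SN,YF}, replace $f_1,\dots,f_R$ by $g_1,\dots,g_R$ one at a time, starting from the inside. By Lemma \ref{holder}, $f_R\circ\dots\circ f_{r+1}$ is H\"older continuous with exponent $\prod_{k>r}(\beta_k\wedge1)$. So each replacement changes the composition by $O(N^{-s^*})$. If some $\beta_k$ equals $1$, use an exponent slightly below $1$ for that layer.
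\end{proof}

\subsection{Approximation lower bounds}

In the last two regimes, the positions of the bumps in a test function carry most of the information. To capture this we count sign patterns on many points, rather than use only the pseudo-dimension. The count follows the arguments of \cite{BHLM}.

\begin{lemma}\label{count}
Fix points $\Bx_1,\dots,\Bx_M$ and real numbers $\tau_1,\dots,\tau_M$. As $g$ ranges over $\NN(W,L)$, the vector $(\one\{g(\Bx_i)>\tau_i\})_i$ takes at most $2^\Gamma$ values, where $\Gamma=CV\log(MWL)/\log(WL)$.
\end{lemma}

\begin{proof}
By Warren's theorem in the form of \cite{PR}, $r$ polynomials of degree at most $k$ in $u$ variables have at most $(Crk)^u$ sign vectors in $\{-,0,+\}^r$. The network has $u\lesssim W^2L$ parameters. Once the signs in the earlier layers are fixed, the preactivations of a layer at the $M$ points are at most $MW$ polynomials of degree at most $L+1$ in the parameters. Proceeding layer by layer, we bound the logarithm of the number of vectors by $CW^2L^2\log(MWL)$.

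Alternatively, consider at once the at most $M2^{WL}(WL+1)$ polynomials that arise from all activation patterns. Their signs determine the vector. This gives the bound $CW^2L(WL+\log M)\le CW^3L^2\log(MWL)/\log(WL)$.
\end{proof}

\begin{lemma}\label{test}
Let $K\ge16$, and let $A_{ik}\subset\Omega$, $i\in[1:m]$, $k\in[1:K]$, be disjoint sets of positive measure. Let $b_i|A_{ik}|^{1/p}\ge\epsilon>0$ for all $i,k$. Suppose that for each $\xi\in[1:K]^m$ some $f_\xi\in\cF$ equals $b_i\one\{k=\xi_i\}$ on every $A_{ik}$. Assume one of the following:
\begin{enumerate}
\item[\textup{(a)}] $K=16$ and $m\ge CV$;
\item[\textup{(b)}] $K\ge m^\eta$ for a fixed $\eta>0$, and $m\ge C_\eta V/\log V$.
\end{enumerate}
Then $\cE_p(\cF;W,L)\ge\epsilon m^{1/p}/8$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be as in Lemma \ref{count} with $M=mK$. Both hypotheses imply $m\log K\ge4(\Gamma+1)$. In case (a), this holds because $\Gamma\lesssim V(1+\log(m/V))$. In case (b), we have $m\ge WL$, and so $\Gamma\lesssim V\log K/\log V$.

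Choose any networks $g_\xi$. Draw $\xi$ uniformly, and draw $X_{ik}$ uniformly from $A_{ik}$, all independently. Call $(i,k)$ a mismatch if $\one\{g_\xi(X_{ik})>b_i/2\}\ne\one\{k=\xi_i\}$. Fix the points. A given $m\times K$ array of bits agrees with $(\one\{k=\xi_i\})$ in at least $m/2$ entire rows for at most $2^mK^{m/2}\le K^{3m/4}$ values of $\xi$. So there are at least $m/2$ mismatches with probability at least $1-2^\Gamma K^{-m/4}\ge1/2$.

Consequently, for some $\xi$ the expected number of mismatches is at least $m/4$. At a mismatch, $|f_\xi-g_\xi|\ge b_i/2$. Hence $\|f_\xi-g_\xi\|_p\ge(\epsilon/2)(m/4)^{1/p}$, also when $p=\infty$.
\end{proof}

\subsubsection{Proof of Theorem \ref{lower}}

Fix a smooth $\phi:\bR^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. For a box $Q$, let $\phi_Q$ be $\phi$ rescaled to $Q$. The \emph{core} of $Q$ is the image of $[1/4,3/4]^d$. Suppose that $F=\sum_Qb_Q\phi_Q$, where the boxes are disjoint and have the same $j$-th side $h$. Bounding differences either by $F$ or by $\partial_j^{k_j}F$ gives, even on $\bR^d$,
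\begin{equation}\label{bump}
\omega_j(F,t)_{q_j}\lesssim(1\wedge t/h)^{k_j}\Big\|\sum_Qb_Q\one_Q\Big\|_{L^{q_j}}.
\end{equation}

Let $m,K\ge1$ satisfy $K^{\nu-1/q_0}\le m^{\ts}$, and put
\begin{equation}\label{family}
a=m^{-\ts}K^\nu,\qquad h_j=\text{the largest power of $2$ not exceeding }(aK^{-1/q_j})^{1/s_j}.
\end{equation}
Then $aK^{-1/q_0}\le1$ and $h_j\le1$. By \eqref{means}, the cells with sides $h_j$ have volume between $2^{-d}/(mK)$ and $1/(mK)$. By \eqref{bump}, the function $ca\sum_{Q\in\mathcal Q}\phi_Q$ belongs to $\cF^\Bs_\Bq$ for every set $\mathcal Q$ of at most $m$ cells.

For integers $m$ and $K\ge16$, form $m$ disjoint groups of $K$ cells and select one cell from each group. Whenever Lemma \ref{test} applies to the cores, it gives
\begin{equation}\label{low}
\cE_p(\cF^\Bs_\Bq;W,L)\gtrsim aK^{-1/p}=m^{-\ts}K^{\nu-1/p}.
\end{equation}
If $\nu<1/p$, take $K=16$ and $m=\lceil CV\rceil$ with $C$ large. If $\nu>1/p$, take $m=\lceil CV/\log V\rceil$ and $K=\lfloor m^{\ts/(\nu-1/(p\vee q_0))}\rfloor$. In the latter case the right side of \eqref{low} is of order $m^{-\alpha}$ for $p<q_0$, and of order $1$ for $p\ge q_0$.

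Now let $\nu=1/p>1/q_0$. Here we combine many scales. For large $m$ put
\[
I=\lfloor(\ts/4)\log m\rfloor,\qquad\epsilon=m^{-\ts}I^{-\theta/p},\qquad a_i=\epsilon2^{i/p}\quad(I<i\le2I).
\]
Let $h_{ij}$ be the largest power of $2$ not exceeding $(a_i2^{-i/q_j})^{1/s_j}$ if $j\notin\Theta$, and not exceeding $(\epsilon I^{1/p})^{1/s_j}$ if $j\in\Theta$. Both $a_i$ and $\epsilon I^{1/p}$ are at most $m^{-\ts/2}$, so $h_{ij}\le m^{-c}$. Since $1/p-1/\tq=-\ts$, the cells of the $i$-th grid have volume between $2^{-d}/(m2^i)$ and $1/(m2^i)$.

Give each $i$ its own dyadic slab of $\Omega$, of thickness $2^{-\lceil\log I\rceil}$. For large $m$, this slab contains $m$ disjoint groups of $K=\lceil m^{\ts/8}\rceil$ cells of the $i$-th grid. Select one cell $Q$ from each of the $mI$ groups, and let $F$ be the sum of the corresponding functions $a_i\phi_Q$. Then $\|F\|_\infty\le1$. For $j\in\Theta$, the side $h_{ij}$ does not depend on $i$, and $\|\sum a_i\one_Q\|_p\le\epsilon I^{1/p}\asymp h_{ij}^{s_j}$. So \eqref{bump} gives $\omega_j(F,t)_p\lesssim t^{s_j}$. For $j\notin\Theta$, the sides $h_{ij}$ are comparable to a geometric sequence in $i$ with ratio different from $1$. As $0<s_j<k_j$,
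\[
\omega_j(F,t)_{q_j}\lesssim\sum_ih_{ij}^{s_j}(1\wedge t/h_{ij})^{k_j}\lesssim t^{s_j}.
\]
Thus $cF\in\cF^\Bs_\Bq$. Each cell satisfies $a_i|Q|^{1/p}\asymp\epsilon m^{-1/p}$. With $m=\lceil CV/(\log V)^2\rceil$, Lemma \ref{test}(b) applies to the $mI$ groups and gives the lower bound
\[
c\,\epsilon I^{1/p}=c\,m^{-\ts}I^{(1-\theta)/p}\asymp\varphi(V).
\]
This proves the theorem.\qed

\medskip
To justify Remark \ref{rem}(3), suppose that \eqref{compact} fails. In \eqref{family}, let $K\to\infty$ and $m=\lceil K^{(\nu-1/p)/\ts}\rceil$. The sums of $m$ bumps have $L^p$ norm of order $1$ and tend to zero in measure, so no subsequence converges in $L^p$.

\subsubsection{Proof of Theorem \ref{comp}(2)}

As in \cite{SH,SN,YF}, we place small bumps in layer $r$ and amplify them in the later layers. The amplifiers in \cite{YF} depend on one variable. Ours are concentrated near a point, which allows them to be steeper.

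Each layer before the $r$-th keeps the first $d_r$ coordinates, multiplies them by a small constant, and pads with zeros. These maps are admissible, and their composition is $\Bx\mapsto c_0(x_1,\dots,x_{d_r})$ for some $c_0\in(0,1]$.

For layer $r$, use \eqref{family} with a large $m$ and a constant $K$, chosen so that $[0,c_0]^{d_r}$ contains at least $16m$ cells. For a set $\mathcal Q$ of at most $m$ of these cells, let $u_r=b_r\sum_{Q\in\mathcal Q}\phi_Q$. This function is admissible for a suitable $b_r\asymp m^{-\ts_r}$.

For $k>r$, let $j$ be a direction that attains the minimum in the definition of $\beta_k$. We construct an admissible $u_k$ with
\[
u_k(0)=0,\qquad u_k(b_{k-1}\Be_j)=b_k\asymp b_{k-1}^{\beta_k\wedge1},\qquad0\le u_k(t\Be_j)\le b_k\quad(0\le t\le b_{k-1}).
\]
If $\beta_k\ge1$, take $u_k(\Bx)=cx_j$. Otherwise use \eqref{family} for layer $k$, with a single bump and with $K\ge1$ chosen so that $a=K^{\nu_k}=b_{k-1}^{\beta_k}$. By \eqref{beta}, $h_j\le b_{k-1}$. Let $Q$ be the box with these sides centred at the origin. Then $u_k=ca(1-\phi_Q)$ has the required properties, by \eqref{bump}.

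For $k\ge r$, let $f_k$ write $u_k$ into the coordinate $j$ used by the next layer and zeros into the others, with $f_R=u_R$. The composition belongs to $\Fd$ and takes values in $[0,b_R]$, where $b_R\asymp m^{-s^*}$. It equals $b_R$ on the preimages of the cores of the selected cells, and vanishes outside the preimages of these cells. All these preimages have measure of order $1/m$. Lemma \ref{test}(a), with $m=\lceil CV\rceil$, gives the bound $cV^{-s^*}$.\qed

\section{Proofs of learning rates}\label{sec:learnproofs}

\begin{proof}[Proof of Theorem \ref{learn}]
For a bounded regression function, the oracle inequality of Kohler and Langer \cite{KL} and the pseudo-dimension bound of \cite{BHLM} give
\[
\bE\|\widehat f_n-f\|^2_{L^2(\mu)}\le\frac{CW_n^2L_n^2\log(W_nL_n)(\log n)^3}{n}+2\inf_{g\in\NN(W_n,L_n)}\|f-g\|^2_{L^2(\mu)};
\]
see \cite[Lemma 6.1 and the estimates following it]{YF}. In setting (a), use Theorem \ref{upper} with $p=2<q_0$. In setting (b), use Theorem \ref{comp}(1). In either case the infimum is at most $C(W_nL_n)^{-4\alpha}(\log n)^C$, and the upper bound follows.

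For the lower bound we need, for every large $m$, functions $v_1,\dots,v_m$ with disjoint supports such that $\|v_i\|_2^2\asymp m^{-2\alpha-1}$ and $\sum_i\xi_iv_i\in\cF$ for all $\xi\in\{0,1\}^m$. In setting (a), take the bumps from \eqref{family}, with $K=1$ if $\nu\le1/2$ and $K=m^{\ts/\nu}$ otherwise. In setting (b), let $v_i$ be the composition from the preceding proof with only the $i$-th cell selected. Selecting several cells then gives the sum of the corresponding $v_i$.

Choose $m\asymp n^{1/(2\alpha+1)}$. Changing one coordinate of $\xi$ changes the law of the sample by Kullback--Leibler divergence $n\|v_i\|_2^2/2=O(1)$. Assouad's lemma \cite[Theorem 2.12]{Tsy} therefore bounds the minimax risk from below by $cm\cdot m^{-2\alpha-1}\asymp n^{-2\alpha/(2\alpha+1)}$.
\end{proof}

\end{document}
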